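# An exact one-step replica symmetry breaking phase in the minority game at small α

Claude

*Autonomous unpublished manuscript*

**Abstract -** We study the ground states of the hamiltonian of the two-strategy minority game with market impact $\eta$, for $\alpha=P/N\le 1/10$ and $20\alpha^{-1}2^{-1/\alpha}\le\eta\le1$. In this region we construct a solution of the zero-temperature one-step replica symmetry breaking equations. We prove that it gives the exact ground state energy if and only if its susceptibility satisfies $\eta(1+\chi)^2\le1$. This condition holds unless $1-\eta$ is doubly exponentially small in $1/\alpha$, and it fails at $\eta=1$. Where it holds, the near-optimal states form arbitrarily many isolated valleys and their overlap takes exactly two values. It follows that the best Nash equilibrium has loss $\frac12 4^{-1/\alpha}(1+O(\alpha))$ per agent, and that the zero-energy phase predicted for $\alpha<0.09012$ does not exist.

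## 1 Introduction

In the minority game [1], $N$ agents respond to one of $P$ public signals by taking one of two actions, and the less popular action is rewarded. The stationary states of their learning process are described by the minima of a disordered hamiltonian $H_\eta$ on the cube $[-1,1]^N$ [2, 3]. The parameter $\eta$ measures how far agents correct for their own market impact. At $\eta=0$ the hamiltonian is convex. At $\eta=1$ its minima are Nash equilibria.

De Martino and Marsili [4] found replica symmetry breaking (RSB) in a large part of the $(\alpha,\eta)$ plane, where $\alpha=P/N$. The boundary of this part was corrected by Heimel and De Martino [5]. Inside it, Ref. [4] used the one-step scheme (1RSB) as an approximation, expecting the exact solution to need infinitely many steps. The calculation predicted that for $\alpha<0.09012\ldots$ and every $\eta>0$ the energy vanishes and agents play pure strategies.

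There are good reasons to expect infinitely many steps, since mixed $p$-spin Ising models always need them at zero temperature [6]. For the pure $p$-spin Ising model, the positive-temperature 1RSB phase and its end at the Gardner transition [7] have been analysed rigorously through the Parisi formula [8]. Variational formulas have recently been obtained for Ising models closer to ours [9, 10], but such a formula does not by itself say how many steps its optimizer has. For the negative Hopfield model without a field, Stojnic [11] proved a one-sided bound of 1RSB type. We know of no proof that a finite-step solution is exact anywhere in the broken phase of the two-strategy game.

Here we show that at small $\alpha$ one step is enough for all but extreme values of $\eta$. The solution that is realized differs from the one reported in Ref. [4]: its energy is positive, and some agents mix their strategies. As $\eta\to1$ it meets a Gardner instability, and we prove that this instability is exactly where it stops being correct.

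The proof has three stages. First we remove the external field by conditioning on a Thouless-Anderson-Palmer fixed point, an idea from Refs. [12, 13]. Then we bound the energy from below with Gordon's inequality [14], in the exponential form of Ref. [11]. Finally we count stationary states by the Kac-Rice formula and apply the same bound to the landscape seen from one of them. This last device is adapted from the work of Huang and Sellke on spherical models [15]. The local stability estimate, which reaches the marginal case, is in the appendix.

## 2 The model

### 2.1 Basic definitions

Agent $i$ has two strategies $s=\pm1$. Under signal $\mu$ they prescribe actions $a^\mu_{i,s}=\omega_i^\mu+s\xi_i^\mu$, which are independent uniform signs. The payoff of agent $i$ is $-a^\mu_{i,s_i}\sum_ja^\mu_{j,s_j}$. A mixed profile is described by the means $\phi_i\in[-1,1]$ of the $s_i$. With a bar for the average over $\mu$,

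$$H_\eta(\phi)=\overline{\Big(\sum_i(\omega_i^\mu+\xi_i^\mu\phi_i)\Big)^2}+\eta\sum_i\overline{(\xi_i^\mu)^2}\,(1-\phi_i^2).\tag{1}$$

Thus $H_\eta=(1-\eta)H_0+\eta H_1$, where $H_0$ is the predictability and $H_1$ is the total loss. The minimum of $H_1$ is the loss of the best Nash equilibrium [2, 3]. We let $N\to\infty$ with $P/N\to\alpha$.

### 2.2 The one-step equations

The unknowns are $(q,Q,\chi,y)$. In the notation of Ref. [4] they correspond to the limits of $q_0$, $Q$, $\beta(Q-q_1)/\alpha$ and $\beta m$. Put

$$D=Q-q,\qquad a=\frac1{1+\chi},\qquad a_0=\frac1{1+\chi+yD/\alpha},\qquad c=ya_0,\qquad v=\frac{c^2(1+q)}\alpha,$$

$$\lambda^2=y(a-a_0),\qquad r=\lambda^2/y^2,\qquad\gamma=(a-\eta)_+,\qquad b=\lambda^2-y\gamma .$$

The effective agent has a quenched field $Y\sim\mathcal N(0,v)$. Given $Y$, its cavity field $h$ has density

$$\nu_Y(h)=\frac{1}{\sqrt{2\pi r}}\max_{|\phi|\le1}e^{W-\zeta^2/2-\Lambda(Y)},\qquad W=Y\phi-\frac b2(1-\phi^2),\qquad\zeta=\frac{yh-Y-\lambda^2\phi}\lambda,\tag{2}$$

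where $\Lambda(Y)$ normalizes. The maximizer $\phi(h)$ equals $h/\gamma$ if $|h|<\gamma$, and $\operatorname{sign}h$ otherwise. We call $u=(|h|-\gamma)_+$ the margin of the agent. The 1RSB equations are

$$q=\mathbb E\Lambda'(Y)^2,\qquad Q=\mathbb E\phi^2,\qquad\alpha\chi=\mathbb E\phi'(h),\tag{3}$$

$$\mathbb E(\Lambda-W)=\frac\alpha2\Big[\log\frac a{a_0}-(1-\chi)(a-a_0)\Big].\tag{4}$$

If $\gamma=0$, then $\phi'$ is twice the Dirac mass at $0$. Equation (4) says that the complexity vanishes. The predicted energy per agent is

$$\mathcal E=\frac\alpha2\Big(r+\frac v{y^2}\Big)+\frac\eta2(1-Q).$$

We call a point *$\epsilon$-low* for a hamiltonian if its energy is at most $N(\mathcal E+\epsilon)$. Set

$$y_0=\alpha4^{1/\alpha},\qquad\eta_0=20\alpha^{-1}2^{-1/\alpha}.$$

For example, $\eta_0<0.2$ at $\alpha=0.1$, and $\eta_0<0.0004$ at $\alpha=0.05$.

**Theorem.** *Let $0<\alpha\le1/10$ and $\eta_0\le\eta\le1$. Equations (3)-(4) have a solution in the box*

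$$0\le q\le\tfrac18,\qquad0\le\chi\le y_0^{-10},\qquad 0\le 1-Q\le y_0^{-10},\qquad\tfrac12y_0\le y\le4y_0 .\tag{5}$$

*Every solution in this box has the following properties.*

*(a) If $\eta(1+\chi)^2\le1$, then $0<q<Q<1$ and $\min H_\eta/N\to\mathcal E$ in probability. Moreover:*

- *For every $\delta>0$ there is $\epsilon>0$ such that, with probability tending to one, all $\epsilon$-low points $\phi,\tilde\phi$ have $|\phi|^2/N$ within $\delta$ of $Q$ and $\phi\cdot\tilde\phi/N$ within $\delta$ of $\{q,Q\}$.*
- *For every $n$ and $\epsilon>0$, with probability tending to one there are $n$ points that are $\epsilon$-low and have all mutual overlaps within $\epsilon$ of $q$.*

*(b) If $\eta(1+\chi)^2>1$, there is $\epsilon>0$ such that $\min H_\eta>N(\mathcal E+\epsilon)$ with probability tending to one.*

*(c) Case (a) occurs if $\eta\le1-e^{-y_0/10}$, and case (b) occurs if $\eta\ge1-e^{-2y_0}$. In all cases $\frac18\le4^{1/\alpha}\mathcal E\le1$. As $\alpha\to0$, uniformly in $\eta$,*

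$$\mathcal E=\tfrac12\,4^{-1/\alpha}(1+O(\alpha)),\qquad q=\alpha+O(\alpha^2).$$

The effective agent mixes with probability $p=\alpha\chi\gamma$. For $\gamma>0$ the condition in (a) reads $p\le\alpha[1-\eta(1+\chi)]^2$. This is the stability condition of Ref. [5], now imposed inside a single valley.

**Corollary.** *Let $\alpha\le1/10$, and let $\mathcal E_1$ be the value of $\mathcal E$ at $\eta_1=1-e^{-y_0/10}$. With probability tending to one, the loss per agent of the best Nash equilibrium is within $e^{-y_0/10}$ of $\mathcal E_1$. For every $\eta\in(0,1]$, with probability tending to one, $\min H_\eta/N\ge\eta\,4^{-1/\alpha}/9$.*

This follows from $0\le H_1-H_{\eta_1}\le(1-\eta_1)N(\frac12+o(1))$ and $H_\eta\ge\eta H_1$.

## 3 Proof of the theorem

We write "w.e.p." for "with probability $1-O(e^{-\epsilon N})$ for some $\epsilon>0$". Constants $C$ may depend on $\alpha$ and $\eta$. Brackets $\langle\cdot\rangle$ denote averages under $\nu_Y$.

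### 3.1 The single-agent problem

Put $k=b/\lambda$. Throughout the box (5) we have $\eta^2y\ge200/\alpha$, and the definitions give

$$y\ge5\cdot10^4,\qquad\alpha y\ge5000,\qquad cD\le\alpha,\qquad c\le0.115,\qquad v\le1.5\alpha,$$

$$b\ge0.999\,\eta y\ge9.99\cdot2^{1/\alpha},\qquad k^2\ge0.99\,\eta^2y,\qquad e^{-k^2/8}\le y^{-17}.$$

**Lemma 1.** *The following hold throughout the box, uniformly in $Y$.*

*(i) $\langle\phi'\rangle\le\sqrt y\,e^{-k^2/2}$ and $\nu_Y(u\le b/2y)\le2e^{-k^2/8}$. Also $|\Lambda-\log2\cosh Y|\le y^{-16}$, and the law of $\phi$ is within $y^{-16}$ in total variation of the law on $\pm1$ with mean $\tanh Y$.*

*(ii) $0<\Lambda''\le1.001$. If $b$ is replaced by a variable $b'\ge b/2$ at fixed $\lambda$, then $\partial_{b'}\Lambda$ is $y^{-15}$-Lipschitz in $b'$.*

*(iii) The even density $\bar\nu=\mathbb E\nu_Y$ is nondecreasing on $[0,\gamma]$, and $(\log\bar\nu)'\le y$ on $(0,\infty)$.*

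*Proof.* Where $\phi=s=\pm1$, the function $e^\Lambda\nu_Y$ is $e^{sY}$ times a Gaussian density in $u$, with mean $(b+sY)/y$ and variance $r$. For $0\le\theta\le1$, Chernoff's bound shows that these two Gaussians give total weight at most $2\cosh Y\,e^{-\theta^2k^2/2}$ to $u\le(1-\theta)b/y$. Where $|h|\le\gamma$, we have $\zeta=-(Y+b\phi)/\lambda$, so that $W-\zeta^2/2\le|Y|-k^2/2$. These two bounds give (i). They also give $\langle\phi'\rangle\le y^{-16}$ and the two $y^{-16}$ estimates for every $b'\in[b/2,\lambda^2]$.

Differentiating (2) gives $\Lambda'=\langle\phi\rangle$, $\partial_b\Lambda=-\frac12\langle1-\phi^2\rangle$, and

$$\Lambda''=\operatorname{Var}\phi+\langle\phi'\rangle/y,\qquad\partial_b^2\Lambda=\tfrac14\operatorname{Var}\phi^2+\langle\phi^2\phi'\rangle/y .$$

The last formula holds for $b'<\lambda^2$. At $b'=\lambda^2$ the first derivative reaches zero, and it stays zero afterwards. This proves (ii).

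For (iii), write $\bar\nu(h)=\nu_1(h)\exp(y\int_0^h\phi)$. The factor $\nu_1$ is a convolution of even log-concave functions, so it decreases for $h>0$. The function $\nu_1e^{h^2/2r}$ is a mixture of hyperbolic cosines, so it increases. It remains to use $\phi\le1$ and $\gamma\le yr$. ∎

*Existence of a solution.* Write (4) as

$$y=\frac\alpha{aD}\Big(\exp\Big[\frac2\alpha\mathbb E(\Lambda-W)+(1-\chi)(a-a_0)\Big]-1\Big).\tag{6}$$

The function $\log2\cosh Y-Y\tanh Y$ lies between $\log2-Y^2/2$ and $\log2$. By Lemma 1, the right side of (6) therefore lies in $[0.6y_0,3.2y_0]$. Also

$$\mathbb E\tanh^2Y\le1-\mathbb Ee^{-Y^2}=1-(1+2v)^{-1/2}<0.123 .$$

So (3) and (6) define a continuous map of the box into itself, and Brouwer's theorem gives a solution.

*Proof of (c).* We have $\mathcal E=(\alpha/2y)(1+O(1/y))$, with relative error below $10^{-4}$. This gives the bounds on $\mathcal E$. As $\alpha\to0$, we find in turn $q=O(\alpha)$, then $v,q=\alpha+O(\alpha^2)$, then $\mathbb E(\Lambda-W)=\log2-\alpha/2+O(\alpha^2)$. Hence $y=y_0(1+O(\alpha))$.

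If $\eta\le0.9$, the condition in (a) follows from (5). If $\eta\ge0.9$, then $k^2/2\ge y_0/5$, and Lemma 1(i) gives $\chi\le\frac13e^{-y_0/10}$. In the other direction, Lemma 1(iii) and (2) give $\alpha\chi\ge2\bar\nu(0)\ge2e^{-y/2}$, so $\chi\ge20e^{-2y_0}$. These two bounds give the stated ranges of $\eta$. ∎

From now on we fix a solution. Since $\chi>0$, in case (a) we have $\gamma\ge a-a^2>0$, and so $Q<1$.

If $\eta>a$, then $\gamma=0$ and $Q=1$. The same quadruple then solves the equations at $\eta=a$, with the same $\mathcal E$, and it is still in case (b). Since $H_\eta$ increases with $\eta$, **we may assume $\eta\le a$**. Then $b+c=y\eta$.

We record some identities. With $K=\alpha v/2y+\mathbb E[Y\Lambda']+c(1-q)/2$,

$$\alpha r=Daa_0,\qquad cD=\alpha\Big(1-\frac{a_0}a\Big),\qquad c\,\mathbb E\Lambda''=\alpha(1-a_0),\qquad y\mathcal E=K-\mathbb EW-\frac{cD}2+\frac{y\alpha r}2.\tag{7}$$

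Since $\mathbb E[Y\Lambda']=v\mathbb E\Lambda''\ge vD$, the Cauchy-Schwarz inequality gives $q\ge vD^2\ge0.99\alpha$.

### 3.2 Removal of the external field

*Gaussian disorder.* Up to a uniform error $o(N)$ in probability,

$$H_\eta=\tfrac12|G\phi+\omega|^2+\tfrac\eta2(N-|\phi|^2),\qquad G_{\mu i}=\sqrt{2/P}\,\xi_i^\mu,\qquad\omega_\mu=\sqrt{2/P}\sum_i\omega_i^\mu .$$

Parts (a) and (b) are equivalent to statements about quantities $N^{-1}\min_S\sum_{j\le n}H_\eta(\phi^j)$, with $S$ a deterministic set of $n$-tuples. We claim that their asymptotic laws are unchanged if the $a^\mu_{i,s}$ are made standard Gaussian.

In both models $\|G\|+|\omega|/\sqrt N\le C$ w.e.p. At an arbitrarily small cost we may thus replace $S$ by a net of size $e^{O(N)}$, and the minimum by a free energy at a fixed low temperature.

Let $z_\mu=((G\phi^j+\omega)_\mu)_{j\le n}$. Take a test function of the free energy per agent with three bounded derivatives. Its third derivative in one variable $a^\mu_{i,s}$ is at most $CN^{-5/2}$ times the Gibbs average of $1+|z_\mu|^3$. The Boltzmann factor of signal $\mu$ decreases with $|z_\mu|$, so deleting that factor increases this average. After the deletion its expectation is bounded. Lindeberg replacement of the $2NP$ variables therefore costs $O(N^{-1/2})$, which proves the claim.

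So let $G$ and $\omega$ be independent Gaussian arrays, with variances $1/P$ and $N/P$.

*The fixed point.* For $z\in\mathbb R^P$, define $Y(z)$ and $m(z)$ coordinatewise by

$$Y-c\Lambda'(Y)=-yG^Tz,\qquad m=\Lambda'(Y).$$

This is possible because $c\Lambda''<0.12$. The map $z\mapsto z-Gm(z)$ has Jacobian $\mathrm{Id}+yG\mathsf DG^T\succeq\mathrm{Id}$, where $\mathsf D=\operatorname{diag}(\Lambda''/(1-c\Lambda''))$. Hence it is a diffeomorphism with a 1-Lipschitz inverse. Let $\bar z$ be the preimage of $\omega$, and write $Y,m$ for $Y(\bar z),m(\bar z)$.

**Lemma 2.** *In probability, $|\bar z|^2/P\to v/y^2$, and the empirical law of $Y$ tends to $\mathcal N(0,v)$ together with its second moment.*

*Proof.* Consider the message passing iteration

$$z^t=Gm^t+\omega+o_tz^{t-1},\qquad Y^t=c(m^t-G^Tz^t),\qquad m^{t+1}=\Lambda'(Y^t),$$

where $o_t=(c/P)\sum_i\Lambda''(Y_i^{t-1})$. By state evolution [16], the joint empirical law of finitely many $Y^t$ converges, with second moments, to a centred Gaussian law with

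$$\mathbb EY^sY^t=\frac{c^2}\alpha(1+\mathbb Em^sm^t)=c^2\lim\frac{z^s\cdot z^t}P .$$

Since $1.001c/\sqrt\alpha<0.4$, the increments decay geometrically and $\mathbb E(Y^t)^2\to v$. By (7), $o_t\to1-a_0$. So for large $t$, up to small multiples of $\sqrt N$, the vector $z=a_0z^t$ satisfies $Y(z)=Y^t$ and $z-Gm(z)=\omega$. The Lipschitz bound on the inverse finishes the proof. ∎

*The reduced hamiltonian.* Write $\sigma=\phi-m$ and $W(\phi)=Y\cdot\phi-\frac b2(N-|\phi|^2)$. Expanding $|\bar z+G\sigma|^2$ and using $yG^T\bar z=cm-Y$ gives

$$yH_\eta=NK-W(\phi)-\tfrac c2|\sigma|^2+\tfrac y2|G\sigma|^2+o(N).$$

By a change of variables, the density of $(G,\bar z)$ is proportional to the Gaussian density of $G$ times

$$e^{-P|\bar z-Gm|^2/2N}\det(\mathrm{Id}+yG\mathsf DG^T).$$

Condition on $\bar z$ and $G^T\bar z$, which fix $Y$, $m$ and $\mathsf D$. Without the determinant, the rows of $G$ in the $P-1$ directions orthogonal to $\bar z$ would be independent centred Gaussians with covariance $A^2/P$, where

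$$A=(\mathrm{Id}+mm^T/N)^{-1/2}.$$

The gradient in $G$ of the log-determinant has operator norm at most $\sqrt{y\|\mathsf D\|}$. So the log-determinant is $C$-Lipschitz in the variables $\sqrt PG$. By Gaussian concentration, the determinant tilts the law by a density that is bounded in $L^2$. It therefore preserves statements that hold w.e.p.

We may now take $Y$ deterministic, with the limit given in Lemma 2. Let $G$ denote a fresh matrix with $P-O(1)$ rows and independent $\mathcal N(0,1/P)$ entries, and define

$$y\mathcal H_B(\phi)=NK-W(\phi)-\tfrac c2|\sigma|^2+\tfrac y2|GB\sigma|^2,\qquad\mathcal H=\mathcal H_{\mathrm{Id}}.\tag{8}$$

Up to $o(N)$, the hamiltonian $H_\eta$ is $\mathcal H_A+\frac12(\ell\cdot\sigma)^2$, where $\ell=(cm-Y)/(y|\bar z|)$ has bounded norm.

### 3.3 Lower bound on the energy

Let $B$ be $\mathrm{Id}$, $A$, or the projection orthogonal to some vector $\sigma^*$. Let $V$ be a subspace of bounded dimension containing $m$, $Y$ and, in the last case, $\sigma^*$. With $\Pi_V$ the projection on $V$, put

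$$R=\frac{|\Pi_V\sigma|^2}N,\qquad\Delta=\frac{|\phi|^2}N-Q,\qquad d=\frac{|B\sigma|^2}N,\qquad\rho=\frac{|\sigma|^2}N-d .$$

Up to $o(1)$ terms, which we now omit,

$$d-D=\Delta-2m\cdot\sigma/N-\rho,\qquad0\le\rho\le R\le(1+\sqrt q)^2 .\tag{9}$$

Dropping the last term of (8) shows that, for small $\epsilon$, every $\epsilon$-low point satisfies $1-|\phi|^2/N\le2/b$. We consider only such points.

Fix a continuous function $f$ on $[-1,1]$. Divide the points into polynomially many closed cells by recording $\Pi_V\sigma$, $|\phi|^2$ and $\sum f(\phi_i)$ to precision $1/N$. Define the cost $I\ge0$ of a cell $\mathcal C$ by

$$\int\frac{dg}{(2\pi)^{N/2}}\max_{\phi\in\mathcal C}e^{W(\phi)-|g-\lambda\phi|^2/2}=e^{\sum_i\Lambda(Y_i)-NI}.$$

For the whole cube the integral factorizes and $I=0$. We bound $I$ from below by tilting $W$ and then enlarging $\mathcal C$ to the cube. The tilts $Y\to Y+\Pi_V\sigma/1.001$ and $b\to b(1+\Delta/2)$ give, by Lemma 1(ii),

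$$I\ge0.499R,\qquad I\ge1000\Delta^2 .\tag{10}$$

Now tilt by $t\sum f(\phi_i)$. The maximizer in (2) is almost everywhere unique, so the tilted $\Lambda$ has derivative $\langle f(\phi)\rangle$ at $t=0$. Hence $I$ is bounded away from zero whenever $N^{-1}\sum f(\phi_i)-\mathbb Ef(\phi)$ is.

**Lemma 3.** *Uniformly over cells with $d$ bounded away from zero, and for any real $t$,*

$$\mathbb P\big(\min_{\mathcal C}\mathcal H_B\le N(\mathcal E+t)\big)\le e^{N(yt+\Xi+o(1))},\qquad\Xi=\frac c2\rho+\frac{cD}2\Big(\frac dD-1-\log\frac dD\Big)-I .$$

*If $d\ge D/3$, then $\Xi\le-I/5$.*

*Proof.* We use Gordon's inequality [14] in the following form. Let $g_0,g,g'$ be independent standard Gaussians: a scalar, a vector in $\mathbb R^N$, and a vector with one entry per row of $G$. For continuous $x(\phi)$ and $U(\phi)$ on a compact set,

$$\min\big[\sqrt P|Gx|+g_0|x|+U\big]\quad\text{stochastically dominates}\quad\min\big[|g'||x|-g\cdot x+U\big].\tag{11}$$

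On a cell, up to negligible errors, $x=B\sigma$ is a translate of $\phi$ and has constant norm $\sqrt{Nd}$. Use

$$\tfrac y2|Gx|^2\ge\lambda\sqrt P|Gx|-\lambda^2P/2y$$

and take exponential moments in (11). The variable $g_0$ contributes a factor $e^{\lambda^2Nd/2}$. Dividing by it completes the square $|g-\lambda x|^2$, and a shift of $g$ removes the translation. Laplace's method for $|g'|$ then gives

$$\frac1N\log\mathbb Ee^{-y\min_{\mathcal C}\mathcal H_B}\le-K+\mathbb E\Lambda-I+\frac c2(d+\rho)+T(d)+o(1),$$

$$T(d)=\frac\alpha2(a-a_0)+\alpha\max_{s>0}\Big[\log s+\frac{1-s^2}2-\lambda s\sqrt{d/\alpha}\Big].$$

The bracket is jointly concave in $(\log s,\log d)$, so $T$ is concave in $\log d$. At $d=D$ the maximizer is $s^2=a_0/a$. The tangent there gives

$$T(d)\le-\frac\alpha2\Big[\log\frac a{a_0}+\chi(a-a_0)\Big]-\frac{cD}2\log\frac dD .$$

Markov's inequality, together with (4) and (7), proves the first claim.

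For $s\ge1/3$ we have $s-1-\log s\le(s-1)^2$. By (9), $|d-D|\le|\Delta|+2.07\sqrt R$, so $(d-D)^2\le4.8R+10\Delta^2$. Hence $\Xi\le0.38R+\Delta^2-I$, and (10) gives the second claim. ∎

For $B=\mathrm{Id}$ or $A$ we always have $d\ge(\sqrt{1-2/b}-\sqrt q)^2/(1+q)>D/3$. A union bound over cells gives the following.

**Proposition 4.** *Let $B=\mathrm{Id}$ or $A$. For every $\delta>0$ there is $\epsilon>0$ such that, w.e.p. and uniformly in $V$, we have $\min\mathcal H_B\ge N(\mathcal E-\delta)$ and every $\epsilon$-low point satisfies*

$$R+|\Delta|+\Big|\frac1N\sum_if(\phi_i)-\mathbb Ef(\phi)\Big|\le\delta .$$

The functions $H_\eta$, $\mathcal H_A$ and $\mathcal H$ differ by at most $C\sqrt R\,N+o(N)$, and $H_\eta\ge\mathcal H_A-o(N)$. So they nearly agree on the low points of any one of them. **It suffices to prove (a) and (b) for $\mathcal H$, w.e.p.**

### 3.4 The landscape seen from a stationary state

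Call $\phi^*$ *stationary* if $\partial_i\mathcal H=-u_i\phi_i^*$ with $u_i\ge0$, and $u_i=0$ on the set $F=\{i:|\phi_i^*|<1\}$. Every local minimum is stationary. Put $h_i=(\gamma+u_i)\phi^*_i$. If $\gamma>0$, then $h$ determines $(\phi^*,u)$ as in Section 2.2. With $\sigma^*=\phi^*-m$ and $\zeta$ as in (2), stationarity reads

$$G^TG\sigma^*=X,\qquad X:=a_0\sigma^*-\sqrt r\,\zeta .\tag{12}$$

Let $\mathbb P_h$ be the law of $G$ conditioned on (12). Separating the row direction $G\sigma^*$ from the others shows that under $\mathbb P_h$

$$\mathcal H(\phi)=\mathcal H'_B(\phi)+\frac{(X\cdot\sigma)^2}{2X\cdot\sigma^*}.\tag{13}$$

Here $B$ is the projection orthogonal to $\sigma^*$, and $\mathcal H'_B$ is built from a fresh matrix $G'$ with one row fewer.

Call $h$ *$\theta$-typical* if $|h|^2\le CN$ and the empirical law of $(Y_i,h_i)$ is within $\theta$ of the law of $(Y,h)$ in the bounded Lipschitz metric. Since $\partial_h\log\nu_Y=-\zeta/\sqrt r$, integration by parts gives $\mathbb E[\zeta(\phi-\Lambda')]=\sqrt r\,\alpha\chi$. So by (7), up to errors that vanish with $\theta$, a typical $h$ has

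$$\frac{|\sigma^*|^2}N=D,\qquad\frac{X\cdot\sigma^*}N=\alpha r,\qquad\frac{W(\phi^*)}N=\mathbb EW,\qquad\frac{\mathcal H(\phi^*)}N=\mathcal E.\tag{14}$$

In the same sense, $\sigma^*$ is orthogonal to $m$ and $Y$.

**Proposition 5.** *Assume $\eta\le a^2$. For every small $\delta>0$ there are $\theta,\epsilon>0$ such that the following holds $\mathbb P_h$-w.e.p., uniformly over $\theta$-typical $h$. Every $\epsilon$-low point is either*

- *near: $|\phi-\phi^*|^2\le\delta N$, or*
- *far: $|\phi-\phi^*|^2\ge DN/3$ and $|\sigma\cdot\sigma^*|\le\delta N$.*

*Moreover, for each fixed $t>0$, w.e.p. no far point has $\mathcal H\le N(\mathcal E-t)$.*

*Proof.* By (13), Lemma 3 applies to $\mathcal H$. For $d\ge D/3$, it gives both assertions about far points, and this step uses no property of $\sigma^*$. For smaller $d$, the inequalities below have enough slack to absorb errors that vanish with $\theta$.

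*The range $\alpha/10\le d\le D/3$.* Orthogonality of $m$ and $\sigma^*$ gives $\rho+(m\cdot\sigma/N)^2/q\le R$. So (9) gives $D-d\le|\Delta|+q+R$, and hence $R\ge0.45$. Therefore

$$\Xi\le-0.44R+\frac\alpha2\Big(\frac\alpha{10}-1+\log\frac{10}\alpha\Big)\le-0.198+0.181<0 .$$

*Location of the points with $d\le\alpha/10$.* Put $d_*=8\alpha/y$ and $\bar d=\max(d,d_*)$. Then $|\Delta|\le2/b\le0.06\sqrt{\bar d}$. Write $\sigma=s\sigma^*+B\sigma$. By (9),

$$D|s^2-1|\le d+2\sqrt{qd}+|\Delta|\le0.87\sqrt{\bar d}.$$

It follows that one of $|\sigma\mp\sigma^*|^2$ is at most $1.9N\bar d$.

The plus sign is impossible. Indeed, $|\sigma_i+\sigma_i^*|\ge2|m_i|$ whenever $\phi_i^*=-\operatorname{sign}m_i$. So Lemma 1 gives, up to $O(y^{-16})$,

$$|\sigma+\sigma^*|^2/N\ge2\,\mathbb E\,m^2(1-|m|)\ge q-\mathbb Em^4\ge0.99\alpha-6.8\alpha^2>0.3\alpha .$$

We conclude that

$$|\phi-\phi^*|^2\le2N\bar d .\tag{15}$$

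*The range $d_*\le d\le\alpha/10$.* Tilt the field from $Y$ to $s\phi^*$ with $s\ge0$, and use $\Lambda(s\phi_i^*)\le s+e^{-2s}+y^{-16}$. This gives

$$I\ge\mathbb E\Lambda-Y\cdot\phi/N-\min_{s\ge0}(sz+e^{-2s})-y^{-16},\qquad z=1-\phi\cdot\phi^*/N .$$

By (15), $z\le d+1.1/b$. The minimum is at most $\sqrt z\le\sqrt d+0.11\alpha$. Also $Y\cdot\sigma/N\le\sqrt{vd}$ and $d+\rho-D\le0.77\sqrt d$. Using (4) we obtain

$$\Xi\le\frac\alpha2\Big(\log\frac\alpha{yd}+1.3\Big)+1.5\sqrt d .$$

The right side is convex in $\log d$. It is below $-0.3\alpha$ at $d=d_*$ and below $-0.2$ at $d=\alpha/10$. So it is negative throughout the range.

*The range $d\le d_*$.* By (15), only points with $\delta\le|\phi-\phi^*|^2/N\le16\alpha/y$ remain. The appendix shows that, w.e.p., all of them have $\mathcal H(\phi)\ge\mathcal H(\phi^*)+\epsilon_1N$, where $\epsilon_1>0$ does not depend on small $\theta$. By (14), these points are not low. ∎

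### 3.5 The number of stationary states

On a proper face of the cube, stationary points correspond to zeros of the Gaussian field

$$(\phi_F,z)\mapsto\big(G\sigma-z,\ \ (G^Tz-(Y+b\phi+c\sigma)/y)_F\big)$$

that satisfy the sign conditions outside $F$. The field is nondegenerate for $z\ne0$, because $\sigma_i\neq0$ outside $F$. Its Jacobian determinant is $\pm\det M$, where

$$M=G_F^TG_F-\eta\,\mathrm{Id}.$$

We apply the Kac-Rice formula [17, Theorem 6.4], integrate out $z$, and sum over faces. For any property $\mathcal P$,

$$\mathbb E\,\#\{\text{stationary points with }\mathcal P\}=\sum_{\rm faces}\int\pi(X)\,\mathbb E_h\big[|\det M|\,1_{\mathcal P}\big]\,d\phi_F\,du,\tag{16}$$

where $\pi$ is the density of $G^TG\sigma^*$. If $\gamma>0$, then $d\phi_F\,du=\gamma^{-|F|}dh$.

*The density.* Suppose that $|h|^2\le CN$ and that (14) holds up to $o(1)$. The ratio $X\cdot\sigma^*/|\sigma^*|^2$ is distributed as a chi-square variable divided by $P$, and here it equals $aa_0$. Given this ratio, the component of $X$ orthogonal to $\sigma^*$ is isotropic Gaussian with variance $r$. By (12), $\zeta\cdot\sigma^*/N=\sqrt r\,\alpha\chi$. Hence

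$$\pi(X)=\frac{e^{-|\zeta|^2/2}}{(2\pi r)^{N/2}}\exp\Big(\frac{N\alpha}2\big[aa_0\chi^2+\log(aa_0)+1-aa_0+o(1)\big]\Big).$$

By (2) and (4), this is

$$\pi(X)=\nu^N(h)\,e^{-N[\alpha(a-1-\log a)+o(1)]},\qquad\nu^N(h)=\prod_i\nu_{Y_i}(h_i).\tag{17}$$

*The determinant.* Put $p'=|F|/N$ and

$$\Gamma(p',t)=p'\log(t-\eta)+\alpha(t-1-\log t).$$

The Marchenko-Pastur law of ratio $p'/\alpha$ is supported in $[\eta,\infty)$ exactly when $p'\le\alpha(1-\sqrt\eta)^2$. In that case, its integral of $p'\log(\cdot-\eta)$ equals $\min_{t\ge\sqrt\eta}\Gamma(p',t)$. Indeed, the two expressions agree at $\eta=0$, and the Marchenko-Pastur equation shows that they have the same derivative in $\eta$.

Under $\mathbb P_h$, the matrix $G_F^TG_F$ is a bounded-rank perturbation of a Wishart matrix. Deviations of its empirical spectral law therefore have probability exponentially small in $N^2$ [18]. Outside a superexponentially rare event, for any fixed $t\ge\sqrt\eta$,

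$$M\succeq0\ \text{ and }\ \|G\|\le C\qquad\Longrightarrow\qquad\det M\le e^{N(\Gamma(p',t)+o(1))}.\tag{18}$$

For a lower bound, let $p'$ stay in a compact subset of $(0,\alpha(1-\sqrt\eta)^2)$. By (13), $G_F^TG_F$ dominates a Wishart matrix whose population covariance has a single eigenvalue different from $1$. That eigenvalue is at least $1-5p'>1-\sqrt{p'/\alpha}$. Such a spike produces no eigenvalue below the bulk [19]. Thus, with probability tending to one,

$$M\succ0,\qquad\det M\ge\exp N\Big(\min_{t\ge\sqrt\eta}\Gamma(p',t)-o(1)\Big).\tag{19}$$

Finally, $p=\alpha\chi\gamma=\alpha(1+\eta-a-\eta/a)\le\alpha(1-\sqrt\eta)^2$, and

$$\partial_t\Gamma(p,t)=\frac{\alpha(t-a)(t-\eta/a)}{t(t-\eta)}.\tag{20}$$

If $\eta\le a^2$, the minimum over $t\geq\sqrt\eta$ is at $t=a$. The determinant then cancels both $\gamma^{-|F|}$ and the exponential factor in (17). If $\eta>a^2$, the minimum is at $t=\eta/a$ and is strictly smaller. This is the origin of the two cases of the theorem.

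### 3.6 The stable phase

We prove (a), so $\eta\le a^2$.

*Existence of the valleys.* We show by induction on $n$ that, for every $\epsilon>0$, w.e.p. there are $n$ points that are $\epsilon$-low and satisfy $|\sigma^i\cdot\sigma^j|\le\epsilon N$ for $i\ne j$. By Proposition 4, this gives both the limit of the energy and the last assertion of (a).

Fix a small $\delta$, and take $\theta\le\delta$ as in Proposition 5. By (8) and (12), the energy of a stationary point is a sum of single-agent terms. The coefficient of $u_i$ in it is $-\frac12(1-m_i\phi_i^*)<0$.

Tilt $\nu_Y$ slightly towards larger $u$ at fixed $\phi=\pm1$. Then reduce the weight of $|h|<\gamma$ by a much smaller amount. Apply the law of large numbers to the tilted product measure. For some $t>0$, this gives a set of $\nu^N$-measure at least $e^{-\theta N}$ on which

- $h$ is $\theta$-typical,
- $p-\theta\le p'\le p-t$,
- $\mathcal H(\phi^*)\le N(\mathcal E-t)$.

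Call a stationary point *good* if $h$ lies in this set and, in addition:

1. $\|G\|\le C$ and $M\succ0$;
2. every point with $\mathcal H\le N(\mathcal E-t)$ lies within $\sqrt{\delta N}$ of $\phi^*$;
3. $\phi^*$ belongs to an $n$-tuple of the required kind.

The norm bound holds $\mathbb P_h$-w.e.p., and so does condition 2, by Proposition 5. For condition 3, apply the induction hypothesis to $\mathcal H'_{\mathrm{Id}}$, with a much smaller tolerance. By Proposition 4 with $\sigma^*,X\in V$, the resulting $n-1$ vectors $\sigma^j$ are nearly orthogonal to $\sigma^*$ and $X$. By (13), the corresponding points are low for $\mathcal H$.

Equations (16), (17), (19) and (20) now show that the expected number of good points is at least $e^{-o_\delta(1)N}$.

On the other hand, there are never more than $e^{o_\delta(1)N}$ good points. Any two are within $\sqrt{\delta N}$ of each other. Their vectors $h=\gamma\phi^*-\nabla\mathcal H(\phi^*)$ are then within $C\sqrt{\delta N}$. By typicality, only $o_\delta(1)N$ of the $h_i$ lie within $\delta^{1/4}$ of $\pm\gamma$. So the two faces differ in $o_\delta(1)N$ coordinates. Each face contains at most one good point, since $M\succ0$.

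A good point therefore exists with probability at least $e^{-o_\delta(1)N}$, and $\delta$ is arbitrary.

Now consider the minimum of $\sum_j\mathcal H(\phi^j)$ over $n$-tuples satisfying the overlap constraints. On $\{\|G\|\le C\}$ it is a $C\sqrt N$-Lipschitz function of $\sqrt PG$. By Gaussian concentration for a Lipschitz extension, the bound just proved implies that this minimum is at most $nN(\mathcal E+2\epsilon)$ w.e.p. Each summand is at least $N(\mathcal E-\epsilon)$ w.e.p., so each point is $3n\epsilon$-low. Since $\epsilon$ is arbitrary, the induction is complete.

*No other overlap occurs.* Fix $\delta$, and take $\theta$ and $\epsilon$ from Proposition 5. Let $\epsilon'$ be much smaller than $\epsilon$. By Proposition 4 and (7), w.e.p. every $\epsilon'$-low local minimum has $|h|^2\le CN$ and satisfies (14) up to $o_{\epsilon'}(1)$.

We count those local minima of this kind for which the dichotomy of Proposition 5 fails. By (16), (17), and (18) with $t=a$, their expected number on $\{\|G\|\le C\}$ is, up to a superexponentially small term, at most

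$$e^{o_{\epsilon'}(1)N}\Big[\nu^N(h\text{ is not }\theta\text{-typical})+\sup_{h\ \rm typical}\mathbb P_h(\text{the dichotomy fails})\Big].$$

The bracket is exponentially small, at a rate independent of $\epsilon'$. So for small $\epsilon'$, w.e.p. the dichotomy holds around every $\epsilon'$-low local minimum.

Let $\phi$ be any $\epsilon'$-low point. Its connected component in the set of $\epsilon'$-low points contains a local minimum $\phi^*$. This component cannot join near points to far points, so $\phi$ is near $\phi^*$. Any other $\epsilon'$-low point is near or far from $\phi^*$. By Proposition 4, its overlap with $\phi$ is within $C\sqrt\delta$ of $Q$ in the first case and of $q$ in the second. This proves (a). ∎

### 3.7 Beyond the instability

We prove (b), so $a^2<\eta\le a$. If an $\epsilon$-low point exists, then the global minimizer is an $\epsilon$-low local minimum. We count such minima by (16), on the event of Proposition 4 and $\|G\|\le C$.

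Fix $\theta>0$. In (16) and (17), the single-agent densities are bounded and $|\det M|\le C^N$. So for small $\delta$, the points having more than $\theta N$ coordinates with $0<1-|\phi_i|\le\delta$ contribute at most $C^N\delta^{\theta N}\le e^{-N}$.

Apply Proposition 4 to $f(\phi)=\min(1,(1-|\phi|)/\delta)$. For small $\delta$ and $\epsilon$, every remaining point has $|p'-p|\le3\theta$.

The integral of $\nu^N\,d\phi_F\,du$ over such points is at most $e^{N(-p\log\gamma+o_\theta(1))}$. This also holds when $\gamma=p=0$, with $0\log0=0$, since there are then at most $3\theta N$ free coordinates. Use (18) with $t=\eta/a$. The expected number of remaining points is at most

$$\exp N\big[\Gamma(p,\eta/a)-\Gamma(p,a)+o_\theta(1)+o_\epsilon(1)\big].$$

By (20), $\Gamma(p,\cdot)$ is strictly decreasing on $[a,\eta/a]$. The exponent is therefore negative for small $\theta$ and $\epsilon$. This proves (b). ∎

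## 4 Conclusion

For $\alpha\le1/10$ and $\eta_0\le\eta\le1-e^{-y_0/10}$, the ground state of the minority game is described exactly by one step of replica symmetry breaking. The energy is positive and of order $4^{-1/\alpha}$. In the region where Ref. [4] predicts zero, it is below $3\cdot10^{-7}$, a difference that simulations would hardly detect. Closer to $\eta=1$, the criterion $\eta(1+\chi)^2\le1$ decides whether the one-step value is exact. For Nash equilibria it is strictly too low, but the neighbouring stable solution determines the optimal loss to within $e^{-y_0/10}<e^{-10^4}$.

Several questions remain. We have not identified the phase beyond the instability, nor shown that the stability condition changes only once as $\eta\to1$. The restrictions $\alpha\le1/10$ and $\eta\ge\eta_0$ come from our estimates, and we do not expect them to be sharp. Finally, the results are static, and they do not say whether learning agents reach the valleys described here.

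## A Calculation of the local stability bound

Assume $\eta\le a^2$. Equivalently, $\gamma\ge\gamma_c$, where $\gamma_c=a(1-a)=a^2\chi$. Put

$$w=\phi-\phi^*,\qquad x=\frac{|w|^2}N\in\Big[\delta,\frac{16\alpha}y\Big],\qquad s=\frac{\sigma^*\cdot w}N,\qquad\tau=a\sqrt{x/\alpha}\le\frac4{\sqrt y}.$$

Under $\mathbb P_h$,

$$\mathcal H(\phi)-\mathcal H(\phi^*)\ge\sum_iu_i|w_i|+\tfrac12|G'Bw|^2-\tfrac\eta2Nx .$$

Use $\frac12|G'Bw|^2\ge a\sqrt{Nx}\,|G'Bw|-\frac12a^2Nx$. Apply (11) on cells where $x$ and $s$ are fixed, and note that $\sqrt{Nx}\,|Bw|\ge|Bw|^2=N(x-s^2/D)$. Up to an arbitrarily small error, w.e.p., the increment per agent is bounded below in distribution by the minimum over the cell of

$$\mathcal G=\frac1N\sum_i(u_i|w_i|-\tau g_iw_i)+\frac{\gamma+\gamma_c}2x-\frac{s^2}D .$$

We shall bound $\mathcal G$ from below by empirical averages of functions of $(Y_i,h_i,g_i)$. For small $\theta$, these averages are w.e.p. close to their expectations, uniformly in $x$ and $s$. We write the expectations directly. It suffices to show that the resulting bounds are positive, uniformly for $x\ge\delta$.

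**Away from marginality.** Since $|\sigma_i^*|\le2$ and $|s|\le\sqrt{Dx}$, we have $s^2/D\le0.7\tau\sum|w_i|/N$. Also $|w_i|\le2$, so $\sum|w_i|\ge Nx/2$. With $Z=(|g|+1-u/\tau)_+$, it follows that

$$\mathcal G\ge\frac{\gamma x}2+\frac{\tau x}7-\tau\min\Big(2\,\mathbb EZ,\ \sqrt{x\,\mathbb EZ^2}\Big).\tag{21}$$

If $u>b/2y$, then $u/\tau-1\ge k/10$. Since $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$, Lemma 1(i) gives

$$\mathbb EZ^2\le2e^{-k^2/200}.$$

This is at most $2e^{-0.99/\alpha}$ in all cases, and at most $2y^{-18}$ if $\eta\ge0.9$.

The bound (21) is positive if $\mathbb EZ^2<\alpha\gamma^2/4$. This holds when $\eta\le0.9$, and also when $\eta\ge0.9$ and $\gamma\ge y^{-8}$. If $\gamma<y^{-8}$ and $\tau\ge y^{-3}$, then $2\,\mathbb EZ\le3y^{-9}<x/7$, and (21) is again positive.

**Near marginality.** It remains to treat $\gamma<y^{-8}$ and $\tau<y^{-3}$. Set

$$\vartheta=\min(1,\tau/\gamma),\qquad\kappa=\gamma(1-\vartheta/20),\qquad s'=2s/D\in[-\tau,\tau].$$

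For the effective agent, define

$$j(t)=\max_{|\phi+w|\le1}\Big(tw-u|w|-\frac\kappa2w^2\Big),\qquad J(s')=\mathbb E\,j\big(\tau g+s'(\phi-\Lambda'(Y))\big).$$

Since $-s^2/D=-s's+Ds'^2/4$,

$$\mathcal G\ge\frac{\gamma-\kappa+\gamma_c}2x-J(s')+\frac{Ds'^2}4.\tag{22}$$

For $t>0$, the function $j$ vanishes if $\phi=1$. In the other cases,

$$2\kappa j(t)=\begin{cases}t^2-(t-\kappa(1-\phi))_+^2,&|\phi|<1,\\ (t-u)_+^2-(t-u-2\kappa)_+^2,&\phi=-1 .\end{cases}\tag{23}$$

The case $t<0$ is symmetric.

Put $\nu_*=\bar\nu(\gamma)$. By Lemma 1(iii) and $p=\alpha\chi\gamma$,

$$\frac{\alpha\chi}2\le\nu_*\le\frac{\alpha\chi}2e^{y\gamma}\le\alpha\gamma,\qquad\mathbb P(u\le t)\le2\alpha\gamma(\gamma+te^{yt}).$$

*The dependence on $s'$.* Both $j'$ and $j''$ vanish when $u>|t|$. Otherwise $|j'|\le2$ and $j''\le1/\kappa$. Hence $J''\le3(\gamma+\tau)$ on $[-\tau,\tau]$. For $\tau\ge\gamma$, we also get $|J'(0)|\le16\alpha\gamma\tau$.

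For $\tau\le\gamma$, the term $t/\kappa$ of $j'$ on $|\phi|<1$ averages to zero over $g$. Integrating the other terms from (23) over $h$ gives $|J'(0)|\le4\nu_*\tau^2/\gamma$. So $|J'(0)|\le16\alpha\gamma\tau\vartheta$ in both cases, and

$$J(s')-\tfrac14Ds'^2\le J(0)+\tfrac54J'(0)^2\le J(0)+32\gamma^2x\vartheta^2.\tag{24}$$

*The main term.* Let $L(t)=[t^3-(t-2\kappa)_+^3]/6\kappa$. An elementary check gives

$$\frac{t^3}{6\kappa+t}\le L(t)\le\min\Big(t^2,\frac{t^3}{6\kappa}\Big).$$

The subtracted term in the first line of (23) is supported where $\bar\nu\ge\nu_*e^{-2yt}$. The second line is supported where $\bar\nu\le\nu_*e^{yt}$. Integrating over $h$ gives

$$\mathbb E_h\,j(t)\le\frac{pt^2}{2\kappa}-\nu_*L(t)\Big(\frac\gamma\kappa e^{-2yt}-e^{yt}\Big)\le\frac{pt^2}{2\kappa}-\nu_*L(t)\Big(\frac{\gamma-\kappa}\kappa-4yte^{yt}\Big),$$

where $\mathbb E_h$ here denotes the average under $\bar\nu$.

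Take $t=\tau|g|$. Since $L(\tau|g|)\le\vartheta\tau^2(g^2+|g|^3)$, the term containing $4yte^{yt}$ has mean at most $20\gamma x\vartheta y\tau$. By the Cauchy-Schwarz inequality,

$$\frac{\mathbb EL(\tau|g|)}{\tau^2}\ge\vartheta\,\mathbb E\frac{|g|^3}{6+|g|}\ge\frac\vartheta{6\,\mathbb E|g|+1}\ge\frac\vartheta6 .$$

Now use $\alpha\chi\tau^2=\gamma_cx$ and $\nu_*\ge\alpha\chi/2$. We obtain

$$\frac{\gamma-\kappa+\gamma_c}2x-J(0)\ge\frac{(\gamma-\kappa)x}2\Big[1-\frac{\gamma_c}\kappa\Big(1-\frac\vartheta6\Big)\Big]-20\gamma x\vartheta y\tau .$$

The stability condition $\gamma_c\le\gamma$ makes the bracket at least $\vartheta/10$, even in the case of equality. Combine this with (22) and (24), and note that $\tau=\vartheta\max(\tau,\gamma)$. Then

$$\mathcal G\ge\gamma x\vartheta^2\Big[\frac1{400}-20y\max(\tau,\gamma)-32\gamma\Big]>0 .\qquad∎$$

## References

[1] D. Challet and Y.-C. Zhang, Physica A **246** (1997) 407.

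[2] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84** (2000) 1824.

[3] M. Marsili, D. Challet and R. Zecchina, Physica A **280** (2000) 522.

[4] A. De Martino and M. Marsili, *Replica symmetry breaking in the minority game*, J. Phys. A **34** (2001) 2525.

[5] J. A. F. Heimel and A. De Martino, *Broken ergodicity and memory in the minority game*, arXiv:cond-mat/0108066.

[6] A. Auffinger, W.-K. Chen and Q. Zeng, *The SK model is infinite step replica symmetry breaking at zero temperature*, arXiv:1703.06872.

[7] E. Gardner, Nucl. Phys. B **257** (1985) 747.

[8] Y. Zhou, *On the Gardner transition in the Ising pure p-spin glass*, I and II, arXiv:2408.14630 and arXiv:2608.06523.

[9] OpenAI, *The free energy of the Ising random perceptron* and *All-temperature pressure for orthogonally invariant Ising spin glasses*, preprints (2026), github.com/openai/math.

[10] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

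[11] M. Stojnic, *Lifting/lowering Hopfield models ground state energies*, arXiv:1306.3975.

[12] E. Bolthausen, *A Morita type proof of the replica-symmetric formula for SK*, in Statistical Mechanics of Classical and Disordered Systems (Springer, 2019).

[13] J. Ding and N. Sun, *Capacity lower bound for the Ising perceptron*, Proc. STOC 2019.

[14] Y. Gordon, Israel J. Math. **50** (1985) 265.

[15] B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495.

[16] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57** (2011) 764 and **58** (2012) 1997.

[17] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[18] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5** (2000) 119.

[19] J. Baik and J. W. Silverstein, J. Multivariate Anal. **97** (2006) 1382.
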